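# A Note on the Odd Linear Spectral Statistics of a Symmetrized Auto-Cross Covariance Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Bai and Wang (2014), a finite second moment is shown to suffice for the limiting spectral distribution of a symmetrized auto-cross covariance matrix. The available central limit theorems for its linear spectral statistics need at least four moments. We consider i.i.d. centered entries of unit variance, fixed positive lags, and dimension proportional to the sample size. We prove that the statistics $\sum_j f(\lambda_j)$, with $f$ odd and $f'$ smooth and rapidly decreasing, are jointly asymptotically normal without any centering or scaling. No further moment and no symmetry of the entries is assumed. Conversely, if the tail of the entries is regularly varying with index $-\beta$, $2\le\beta<4$, then the only such smooth test functions with bounded fluctuations are the odd ones, up to additive constants.

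## 1 Introduction

In a dynamic factor model $R_t=\sum_{i=0}^{q_0}\Lambda_iF_{t-i}+e_t$ of large dimension $N$, the numbers of factors and lags are estimated from the eigenvalues of symmetrized lagged covariance matrices. These eigenvalues are compared with those of the pure noise matrix
$$M_N(\tau)=\frac1{2T}\sum_{t=1}^{T}(e_te_{t+\tau}^*+e_{t+\tau}e_t^*).$$
The following assumptions are in force throughout.

(a) All lags $\tau$ are fixed positive integers.

(b) The components $\varepsilon_{it}$ of the $e_t$ are i.i.d. copies of a real or complex variable $\varepsilon$ with $E\varepsilon=0$ and $E|\varepsilon|^2=1$.

(c) $N/T\to c\in(0,\infty)$.

The limiting spectral distribution (LSD) was found by Jin et al. (2014) under a $(2+\delta)$-th moment condition. Bai and Wang (2014) removed the $\delta$.

**Theorem 1.1** (Jin et al. (2014); Bai and Wang (2014)). *Under (a)–(c), the empirical spectral distribution of $M_N(\tau)$ converges almost surely to a symmetric law $F_c$, which does not depend on $\tau$ and has support $[-a,a]$. Its Stieltjes transform $m$ satisfies*
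$$(1-c^2m^2(z))(c+czm(z)-1)^2=1.\tag{1.1}$$

Finer results ask for more moments. Wang et al. (2015) use a fourth moment to locate the extreme eigenvalues. Central limit theorems (CLTs) for linear spectral statistics $\operatorname{tr}f(M)$ go back, for general sample covariance matrices, to Bai and Silverstein (2004). Bai, Li and Pan (2019) treat indefinite matrices such as $M_N(\tau)$ when the fourth moment is 3. Li, Li and Yao (2018) allow other finite fourth moments and several lags, and Bhattacharjee and Bose (2016) treat traces of polynomials under stronger moment conditions. Without a fourth moment one expects larger fluctuations. For Wigner matrices with tail exponent $\beta\in(2,4)$, Benaych-Georges and Maltsev (2016) obtain the order $N^{1-\beta/4}$.

The law $F_c$ is symmetric, although the spectrum of $M_N(\tau)$ is not. The goal of this paper is to determine how asymmetric the spectrum is under the assumptions of Theorem 1.1 alone. It turns out that the asymmetry is of order one, Gaussian, and insensitive to the tails.

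Put $\omega(z)=(1+|z|^2)/|\Im z|$. We call $f:\mathbb R\to\mathbb R$ *admissible* if
$$f'(x)=\int_{\mathbb C\setminus\mathbb R}\frac{\mu_f(dz)}{x-z}$$
for a complex measure $\mu_f$ with $\int\omega^p\,d|\mu_f|<\infty$ for every $p$. By the Helffer–Sjöstrand formula, every $f$ whose derivative is a Schwartz function is admissible. So are $\arctan$ and all bounded rational functions. By averaging, we always take $\mu_f(\bar B)=\overline{\mu_f(B)}$, and also $\mu_f(-B)=-\mu_f(B)$ when $f$ is odd.

Let $\vartheta=|E\varepsilon^2|^2$, $g(z)=-c\,m(z)$, and
$$\kappa_{\tau\tilde\tau}(z,\tilde z)=\frac1{2\pi c}\int_0^{2\pi}\frac{g(z)\cos\tau\theta}{1-g(z)\cos\tau\theta}\cdot\frac{g(\tilde z)\cos\tilde\tau\theta}{1-g(\tilde z)\cos\tilde\tau\theta}\,d\theta .$$
We shall see that $|\kappa_{\tau\tilde\tau}|<1$.

**Theorem 1.2.** *Assume (a)–(c), and let $f_1,\dots,f_L$ be odd and admissible. Then $(\operatorname{tr}f_l(M_N(\tau_l)))_{l\le L}$ converges in distribution to a centered Gaussian vector $(Z_{\tau_l}(f_l))_{l\le L}$. With $\kappa=\kappa_{\tau\tilde\tau}(z,\tilde z)$, the covariance is*
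$$EZ_\tau(f)Z_{\tilde\tau}(h)=-\iint\big[\log(1-\kappa)+\log(1-\vartheta\kappa)\big]\,\mu_f(dz)\,\mu_h(d\tilde z).\tag{1.2}$$

No other admissible function has this property.

**Theorem 1.3.** *Assume (a)–(c), and let $P(|\varepsilon|>x)$ be regularly varying with index $-\beta$, where $2\le\beta<4$. Let $f$ be admissible. There are constants $b_N$ such that $\operatorname{tr}f(M_N(\tau))-b_N$ is tight if and only if $f-f(0)$ is odd.*

**Corollary 1.1.** *Assume (a)–(c).*

*(i) If $\vartheta\in\{0,1\}$ and $f$ is odd and admissible, then, with $m(x)=m(x+i0)$,*
$$\operatorname{Var}Z_\tau(f)=\frac{1+\vartheta}{2\pi^2}\int_{-a}^a\int_{-a}^af'(x)f'(y)\log\left|\frac{m(x)-\overline{m(y)}}{m(x)-m(y)}\right|dx\,dy .$$
*For other $\vartheta$ the variance lies between these two values.*

*(ii) The families $Z_\tau$ and $Z_{\tilde\tau}$ are independent if and only if the largest powers of 2 dividing $\tau$ and $\tilde\tau$ are different.*

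*(iii) Let $\lambda_j$ be the eigenvalues of $M_N(\tau)$ and fix $a<x<y$. With probability tending to one,*
$$\#\{\lambda_j\ge y\}\le\#\{\lambda_j\le-x\}\quad\text{and}\quad\#\{\lambda_j\le-y\}\le\#\{\lambda_j\ge x\}.$$

**Remark 1.1.** For real entries and $c=1$, Theorem 1.2 gives
$$\sum_j\arctan\lambda_j\xrightarrow{D}\mathcal N\Big(0,\ \log\frac{5-\sqrt5}2\Big).$$
This holds, for example, for standardized Student $t_3$ or Pareto noise with finite variance. For $t_3$ noise, Theorem 1.3 shows that the number of eigenvalues outside $[-a,a]$ is not even tight. By (iii), these eigenvalues are matched on the two sides of the spectrum.

**Remark 1.2.** The kernel in (1.2) is that of Li, Li and Yao (2018) without its kurtosis term. The point of Theorem 1.2 is that it survives when the kurtosis is infinite. For Wigner matrices with four moments, the kurtosis is known to enter the variance only through the even part of $f$ (Lytova and Pastur, 2009). Theorem 1.2 may be viewed as a high-dimensional counterpart of the CLT for sample autocorrelations under finite variance (Anderson and Walker, 1964). A non-Hermitian Gaussian limit under two moments is due to Bordenave, Chafaï and García-Zelada (2022).

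The usual truncation of the entries is not available, since it changes unboundedly many eigenvalues. We first show that giving the entries random signs does not change the limit law (Lemma 3.4). We then run the martingale argument of Bai and Silverstein (2004) on the signs alone. Both steps rest on a resolvent bound that holds although the norm of the data matrix diverges (Lemma 3.2).

## 2 Notation

Let $n=T+\max_l\tau_l$, $X=(\varepsilon_{it})_{N\times n}$ and $Y=X/\sqrt T$. Following Bai and Wang (2014), write
$$M=M_N(\tau)=YCY^*,$$
where the $n\times n$ matrix $C=C_\tau$ has entries $1/2$ at $(t,t+\tau)$ and $(t+\tau,t)$ for $t\le T$, and zeros elsewhere. Then $\|C\|\le1$. Multiplying the $t$-th column of $X$ by $(-1)^{\lfloor t/\tau\rfloor}$, for every $t$, turns $M$ into $-M$.

For $z\notin\mathbb R$ define
$$A=A(z)=C+CY^*(z-M)^{-1}YC .$$
Then $A(\bar z)=A(z)^*$, and $\Im A(z)\le0$ when $\Im z>0$. Let $r_k^*$ be the $k$-th row of $Y$, and let $M_k,A_k$ be formed with this row deleted. Put $w_k=z-r_k^*A_kr_k$, so that $|\Im w_k|\ge|\Im z|$. Schur's formula gives $1/w_k=[(z-M)^{-1}]_{kk}$ and $\det(z-M)=w_k\det(z-M_k)$. Since $f(x)=\mathrm{const}+\int\log(z-x)\,\mu_f(dz)$, with the principal logarithm, it follows that
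$$\operatorname{tr}f(M)=\operatorname{tr}f(M_k)+\mathrm{const}+\int\log w_k\,d\mu_f .\tag{2.1}$$
We also have $A=C+CY^*YA/z$. The Sherman–Morrison formula then gives
$$A=A_k+\frac{A_kr_kr_k^*A_k}{w_k},\qquad \frac{r_k^*A}{z}=\frac{r_k^*A_k}{w_k}.\tag{2.2}$$

For a vector $r$ and a matrix $B$, split $r^*Br=d(B)+q(B)$, where
$$d(B)=\sum_tB_{tt}|r_t|^2,\qquad q(B)=\sum_{s\ne t}B_{st}\bar r_sr_t .$$
The letter $\sigma$ denotes independent uniform signs, and $\circ$ is the entrywise product. Constants $K$ may change from line to line. We write $O_\omega(1)$ for a quantity bounded by $K\omega(z)^K$ uniformly in $N$. Such bounds allow us to use dominated convergence in $z$.

When several pairs $(f_l,\tau_l)$ are present, $\int\cdots d\mu$ means $\sum_l\int\cdots d\mu_{f_l}$, where the $l$-th integrand is formed at lag $\tau_l$. The sum of the total variations of the $\mu_{f_l}$ is denoted by $\|\mu\|$.

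## 3 Some Useful Lemmas

**Lemma 3.1.** *Let $r=T^{-1/2}(\xi_t)_{t\le n}$ have independent entries, each $\xi_t$ distributed as $\varepsilon$, $\sigma\varepsilon$ or the conjugate of one of these. The following hold uniformly over nonrandom unit vectors $u$ and matrices $B$ with $\|B\|\le1$.*

*(a) $\|r\|^2$, $T|u^*r|^2$ and $T|q(B)|^2$ are uniformly integrable.*

*(b) $\|Br\|_\infty\to0$ in probability.*

*(c) If $\tilde r$ is a second such vector and the pairs $(\xi_t,\tilde\xi_t)$ are i.i.d. with a fixed law, then $r^*B\tilde r-E(\bar\xi_1\tilde\xi_1)\,T^{-1}\operatorname{tr}B\to0$ in $L^1$.*

*(d) If the $\xi_t$ are i.i.d., then in $L^1$*
$$T\sum_{s\ne t}\big(B_{st}B_{ts}|r_s|^2|r_t|^2+B_{st}^2\bar r_s^2r_t^2\big)-\frac1T\sum_{s\ne t}\big(B_{st}B_{ts}+\vartheta B_{st}^2\big)\to0 .$$

**Proof.** Truncate the entries at a fixed level and recenter them, so that the discarded parts have variance at most $\delta^2$. This changes $\|r\|$, $\sqrt T\,u^*r$ and $\sqrt T\,q(B)$ by $O(\delta)$ in $L^2$. It changes the random sums in (c) and (d) by $O(\delta)$ in $L^1$.

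For bounded entries, the first three variables have bounded fourth moments (Lemma B.26 in Bai and Silverstein (2010)), and the random sums have variance $O(1/T)$. In (d), the variance bound holds because every row and column of $(|B_{st}B_{ts}|)$ and of $(|B_{st}|^2)$ sums to at most 1. Letting $\delta\to0$ proves (a), (c) and (d).

Finally, by (a),
$$P(\|Br\|_\infty>\delta)\le\frac n{\delta^2T}\sup_uE\big[T|u^*r|^2;\ T|u^*r|^2>\delta^2T\big]\to0 .$$
This is (b). ∎

Because $C$ is indefinite, the usual deterministic bound for $A$ fails. The next lemma replaces it. Its first half uses the small-ball method of Koltchinskii and Mendelson (2015); see also Rebrova and Tikhomirov (2018) for nearly sparse vectors under finite variance.

**Lemma 3.2.** *Let $X$ have independent entries, each distributed as $\varepsilon$ or $\sigma\varepsilon$. There are a constant $K_0\ge1$ and an event $\Omega$ of probability at least $1-Ke^{-N/K}$ on which $\|A(z)\|\le K_0\omega(z)$ for all $z\notin\mathbb R$.*

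**Proof.** Call a vector $\delta$-sparse if it has at most $\delta n$ nonzero coordinates. Let $\Omega$ be the event that the following hold, for constants $\delta\in(0,1)$ and $K_1$ chosen below.

(i) $\|y\|\le K_1\|Yy\|$ whenever $y$ lies within $\delta\|y\|$ of a $\delta$-sparse vector.

(ii) For every $u$, the vector $Y^*u$ lies within $K_1\|u\|$ of a $(\delta/2)$-sparse vector.

Put $\psi(w)=\min(|\Re w|,1)+\min(|\Im w|,1)$. Let $\zeta_1,\dots,\zeta_\ell$ be independent random vectors and $U$ a set of vectors. Symmetrization and contraction (Lemma 6.3 and Theorem 4.12 in Ledoux and Talagrand (1991)), together with the bounded difference inequality, give
$$\sup_{u\in U}\Big|\sum_j\big(\psi(u^*\zeta_j)-E\psi(u^*\zeta_j)\big)\Big|\le8E\sup_{u\in U}\Big|u^*\sum_j\sigma_j\zeta_j\Big|+x\tag{3.1}$$
with probability at least $1-e^{-x^2/(2\ell)}$.

For (i), let $\zeta_j^*$ be the rows of $X$, and let $U$ be the set of unit vectors within $\delta$ of a $\delta$-sparse vector. The variables $|u^*\zeta_j|^2$ have mean 1 and are uniformly integrable. Hence $E\psi(u^*\zeta_j)\ge b$ for some $b>0$ not depending on $\delta$. The squared coordinates of $V=N^{-1/2}\sum_j\sigma_j\zeta_j$ are also uniformly integrable, and for every $R>0$,
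$$E\sup_{u\in U}|u^*V|\le\sqrt n\Big[\delta+2\big(\delta R+\max_tE(|V_t|^2;|V_t|^2>R)\big)^{1/2}\Big].$$
Take $R$ large and then $\delta$ small. By (3.1), outside an event of exponentially small probability,
$$bN/2\le\sum_j\psi(u^*\zeta_j)\le2\sqrt N\|Xu\|\quad\text{for all }u\in U .$$
This gives (i).

For (ii), let $\zeta_t$ be the columns of $X/R$ and let $U$ be the unit sphere of $\mathbb C^N$. Then $E\psi(u^*\zeta_t)\le2/R$ and $E\|\sum_t\sigma_t\zeta_t\|\le\sqrt{Nn}/R$. For large $R$, (3.1) shows that $\sum_t\psi(u^*\zeta_t)\le\delta n/2$ for all $u\in U$, again up to exponentially small probability. So at most $\delta n/2$ coordinates of $X^*u$ exceed $R$ in modulus, which gives (ii).

Now work on $\Omega$. For a unit vector $x$, put $u=(z-M)^{-1}YCx$ and $y=Ax=C(x+Y^*u)$. Then
$$Yy=zu,\qquad|\Im z|\,\|u\|^2=|\Im x^*y|\le\|y\| .$$
The matrix $C$ at most doubles the size of a support. By (ii), $y$ is therefore within $1+K_1\|u\|$ of a $\delta$-sparse vector. So either $\delta\|y\|\le1+K_1\|u\|$, or (i) applies and $\|y\|\le K_1|z|\|u\|$. In both cases
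$$\|y\|\le K+K(1+|z|)\sqrt{\|y\|/|\Im z|},$$
and hence $\|y\|\le K_0\omega(z)$. ∎

We write $\Omega_k$ for the corresponding event with row $k$ deleted. It is independent of $r_k$. Define
$$\alpha(z)=\frac1{2\pi}\int_0^{2\pi}\frac{\cos\theta}{1-g(z)\cos\theta}\,d\theta .$$
Both $g$ and $\alpha$ are odd functions of $z$.

**Lemma 3.3.** *Fix $z,\tilde z\notin\mathbb R$, and write $g=g(z)$, $\tilde g=g(\tilde z)$, $\kappa=\kappa_{\tau\tilde\tau}(z,\tilde z)$. All limits below are in probability.*

*(a) $w_k\to c/g$, $z=c/g+\alpha$, and $|\kappa|<1$.*

*(b) $T^{-1}\sum_t|A_{tt}-\alpha|^2\to0$.*

*(c) Suppose $\varepsilon$ is symmetric. Obtain $\tilde X$ from $X$ by multiplying the entries below row $k$ by independent signs, and form $\tilde A$ from $\tilde X$, $\tilde z$, $\tilde\tau$. If $k/N\to\gamma$, then*
$$\frac{g\tilde g}{cT}\operatorname{tr}A\tilde A\to\frac\kappa{1-\gamma\kappa},\qquad\frac{g\tilde g}{cT}\operatorname{tr}A\tilde A^{\top}\to\frac\kappa{1-\gamma\vartheta\kappa}.$$

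**Proof.** We work on the event that Lemma 3.2 applies to $X$, to $\tilde X$ and to all their one-row deletions. Its probability tends to one.

The matrix $A-A_k$ has rank at most one and bounded norm. Lemma 3.1(c) therefore gives $w_k=z-T^{-1}\operatorname{tr}A+o_P(1)$. The $1/w_k$ are bounded, and $T^{-1}\sum_k1/w_k\to g$ by Theorem 1.1. Hence both $z-T^{-1}\operatorname{tr}A$ and $w_k$ tend to $c/g$.

Let $A^\circ=(I-gC)^{-1}C$, and define $\tilde A^\circ$ likewise. Away from boundedly many indices, the entries of a polynomial in $C_\tau,C_{\tilde\tau}$ are Fourier coefficients of the same polynomial in $\cos\tau\theta,\cos\tilde\tau\theta$. Polynomial approximation thus gives
$$\frac1T\sum_t|A^\circ_{tt}-\alpha|^2\to0,\qquad\frac1T\operatorname{tr}A^\circ\tilde A^\circ\to\rho:=\frac{c\kappa}{g\tilde g}.\tag{3.2}$$
From $A=C+CY^*YA/z$ and (2.2),
$$A-A^\circ=A^\circ\Big(\sum_j\frac{r_jr_j^*A_j}{w_j}-gA\Big).$$

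Let $R$ and $R_j$ be matrices of bounded norm, with $R_j$ independent of row $j$. Suppose that $R-R_j$ either has rank at most one or has norm $o_P(1)$. Multiply the last identity by $R$ and take traces. By Lemma 3.1(c), $r_j^*A_jR_jA^\circ r_j=T^{-1}\operatorname{tr}ARA^\circ+o_P(1)$. All summands are bounded by $K\|r_j\|^2$, which is uniformly integrable, so the errors can be averaged over $j$. We obtain
$$\frac1T\operatorname{tr}(A-A^\circ)R=\frac g{cT}\sum_jr_j^*A_j(R-R_j)A^\circ r_j+o_P(1).\tag{3.3}$$

For nonrandom $R$ the right side is $o_P(1)$. Taking $R=I$ gives $z=c/g+\alpha$. Subtracting this equation at two distinct points yields
$$1-\kappa_{\tau\tau}(z,\tilde z)=\frac{z-\tilde z}{c\,(1/g-1/\tilde g)} .\tag{3.4}$$
In particular,
$$1-\kappa_{\tau\tau}(z,\bar z)=\frac{|g|^2|\Im z|}{c|\Im g|}\ge\frac{|\Im z|^2}{(|z|+a)^2}.\tag{3.5}$$
The Cauchy–Schwarz inequality now gives $|\kappa|<1$, which completes (a).

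For (b), take $R=\operatorname{diag}(\overline{A_{tt}-A^\circ_{tt}})$, and define $R_j$ in the same way from $A_j$. By (2.2) and Lemma 3.1(b),
$$\|R-R_j\|\le\|A_jr_j\|_\infty\|A_j^*r_j\|_\infty/|\Im z|\to0 .$$
Then (3.3) and (3.2) give (b).

For (c), take $R=\tilde A$ and $R_j=\tilde A_j$, and put $u=T^{-1}\operatorname{tr}A\tilde A$. The case of nonrandom $R$, applied to $\tilde X$, gives $T^{-1}\operatorname{tr}A^\circ\tilde A\to\rho$. The $j$-th summand in (3.3) is
$$(r_j^*A_j\tilde A_j\tilde r_j)(\tilde r_j^*\tilde A_jA^\circ r_j)/\tilde w_j .$$
By Lemma 3.1(c), it equals $u\rho\tilde g/c+o_P(1)$ for $j\le k$, and $o_P(1)$ for $j>k$. Therefore $u-\rho=\gamma\kappa u+o_P(1)$, which is the first limit.

The transpose $\tilde A^\top$ is the matrix $\tilde A$ formed from the complex conjugate of $\tilde X$. The same computation applies, and the two bilinear forms now contribute the additional factor $E\varepsilon^2\,E\bar\varepsilon^2=\vartheta$. ∎

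The next lemma is what removes the symmetry assumption.

**Lemma 3.4.** *Let $\|\mu\|\le1/8$. Let $A(z)$ be nonrandom matrices such that $A(\bar z)=A(z)^*$, $\Im A(z)\le0$ for $\Im z>0$, and $\|A(z)\|\le K_0\omega(z)$. Let $r$ be distributed as $r_1$, and put $\Phi(r)=\int\log(z-r^*Ar)\,d\mu$. Then, uniformly in $A$,*
$$Ee^{i\Phi(r)}-Ee^{i\Phi(\sigma\circ r)}=o(1/T).$$

**Proof.** Write $d=d(A(z))$ and $q=q(A(z))$. For $0\le u\le1$ put
$$w_u=z-d-uq,\qquad h(u)=\exp\Big(i\int\log w_u\,d\mu\Big).$$
Then $|h|=1$. Also $|\Im w_u|\ge|\Im z|$, because $w_u$ is a convex combination of $w_0$ and $w_1$. We compare the terms of
$$h(1)=h(0)+h'(0)+\int_0^1(1-u)h''(u)\,du$$
for $r$ and for $\sigma\circ r$. The value $h(0)$ is the same for both.

*The second-order term.* We have
$$h''=-h\Big[\Big(\int\frac q{w_u}\,d\mu\Big)^2+i\int\frac{q^2}{w_u^2}\,d\mu\Big].$$
By Lemma 3.1, $\sup_u|w_u-(z-T^{-1}\operatorname{tr}A)|$ has expectation $o(1)\,\omega(z)$, and $T|q|^2/\omega(z)^2$ is uniformly integrable. So we may replace $w_u$ everywhere in $h''$, including inside $h$, by the nonrandom $z-T^{-1}\operatorname{tr}A$. The error is $o(1/T)$ in $L^1$. The resulting expectation involves only the moments $Eq(A(z))q(A(\tilde z))$. These depend only on $E|\varepsilon|^2$ and $E\varepsilon^2$, so they agree for $r$ and $\sigma\circ r$.

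*The first-order term.* For $\sigma\circ r$ we have $Eh'(0)=0$. To treat $r$, fix $z_0$ and define, for $p\in[0,\infty)^n$,
$$\Psi(p)=\frac{\exp\big(i\int\log(z-\sum_tp_tA_{tt}(z))\,d\mu\big)}{z_0-\sum_tp_tA_{tt}(z_0)} .$$
In the rest of the proof $O_\omega(1)$ refers to $z_0$. The function $\Psi$ and its partial derivatives up to order three are $O_\omega(1)$. With $p_t=|r_t|^2$, it suffices to prove
$$\sum_{s\ne t}A_{st}(z_0)\,E[\bar r_sr_t\Psi(p)]=O_\omega(1)\,o(1/T).\tag{3.6}$$

Let $\mathbf 1_s$ be the $s$-th coordinate vector, and put
$$\Delta_{st}(p;x,y)=\Psi(p+x\mathbf 1_s+y\mathbf 1_t)-\Psi(p+x\mathbf 1_s)-\Psi(p+y\mathbf 1_t)+\Psi(p).$$
Let $\zeta,\tilde\zeta$ be independent copies of a coordinate of $r$, independent of $r$. Let $p^{st}$ be $p$ with coordinates $s,t$ set to zero. Since $E\zeta=0$,
$$E[\bar r_sr_t\Psi(p)]=E\big[\bar\zeta\tilde\zeta\,\Delta_{st}(p^{st};|\zeta|^2,|\tilde\zeta|^2)\big].$$
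Write $x^\flat=\min(x,\sqrt x)$. A finite second moment is exactly what gives
$$\epsilon_T:=E\big[|\zeta|(|\zeta|^2)^\flat\big]=\frac1TE\Big[|\varepsilon|^2\min\Big(\frac{|\varepsilon|}{\sqrt T},1\Big)\Big]=o(1/T).$$
The derivative bounds yield
$$|\Delta_{st}(p;x,y)-\Delta_{st}(p^{st};x,y)|\le O_\omega(1)(p_s+p_t)\,x^\flat y^\flat .$$
Since $\sum_{s,t}|A_{st}|\le n^{3/2}\|A\|$, replacing $p^{st}$ by $p$ changes the left side of (3.6) by $O_\omega(1)\,T^{1/2}\epsilon_T^2$, which is negligible.

For the remaining sum, an entrywise bound would lose a factor $\sqrt T$. We use instead the Schur multiplier norm $\|Q\|_{\rm m}=\sup_B\|Q\circ B\|/\|B\|$. It is submultiplicative for the entrywise product, and $\|(a_sb_t)\|_{\rm m}\le\|a\|_\infty\|b\|_\infty$. We claim that, uniformly in $p$,
$$\|(\Delta_{st}(p;x,y))_{s,t}\|_{\rm m}\le O_\omega(1)\,x^\flat y^\flat .\tag{3.7}$$
Granting this, $|\sum_{s\ne t}A_{st}\Delta_{st}|\le2n\|A\|\|\Delta\|_{\rm m}$. The remaining sum is then $O_\omega(1)\,n\epsilon_T^2$, and (3.6) follows.

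To prove (3.7), let $\eta=\Im z>0$; the lower half-plane follows by conjugation. Put $w=z-\sum_tp_tA_{tt}$ and $w_{st}=w-xA_{ss}-yA_{tt}$. Then
$$\frac1{w_{st}}=-i\int_0^\infty e^{iuw}e^{-iuxA_{ss}}e^{-iuyA_{tt}}\,du,$$
$$\log w_{st}-\log w=\int_0^\infty e^{iuw}\big(1-e^{-iuxA_{ss}}e^{-iuyA_{tt}}\big)\frac{du}u .$$
Here $\Im A_{tt}\le0$ and $\Im w\ge\eta$. The first formula gives $\|(1/w_{st})\|_{\rm m}\le1/\eta$. With $U=(x+y)K_0\omega(z)$, the bracket in the second formula has multiplier norm at most $\min(2,uU)\le4(1-e^{-uU/2})$. Hence
$$\|(\log w_{st}-\log w)\|_{\rm m}\le4\log\Big(1+\frac U{2\eta}\Big)\le4\log(1+x+y)+4\log\big(K_0\omega(z)^2\big).$$

Integrate against $\mu$ and exponentiate. Since $4\|\mu\|\le1/2$, the matrix $(\Psi(p+x\mathbf 1_s+y\mathbf 1_t))_{s,t}$ has multiplier norm at most $O_\omega(1)\sqrt{(1+x)(1+y)}$. Its derivatives $\partial_x$, $\partial_y$ and $\partial_x\partial_y$ obey the same bound, because differentiation only brings down factors $A_{ss}/w_{st}$ and $A_{tt}/w_{st}$.

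Now estimate the double difference one variable at a time. Integrate the derivative if the variable is at most 1, and use the triangle inequality otherwise. This gives (3.7). ∎

Our last lemma concerns the even function
$$v(z)=\frac{g(z)\alpha(z)}c=\frac{zg(z)}c-1=\int\frac{x^2}{z^2-x^2}\,dF_c(x).$$
The last expression shows that $v$ is positive and strictly decreasing to 0 on $(a,\infty)$.

**Lemma 3.5.** *The function $v$ is bounded and extends continuously from the upper half-plane to $\mathbb R$. The extension is injective on $[0,\infty)$, is real at $0$ and $a$, and has negative imaginary part on $(0,a)$.*

**Proof.** Equation (1.1) reads $(1-g^2)(1+cv)^2=1$, that is,
$$z^2=\frac{c(1+v)^2(1+cv)^2}{v(2+cv)} .$$
So $v$ solves a quartic with constant leading coefficient. It is therefore bounded on bounded sets, and it vanishes at infinity. Its cluster set at a real point is connected and finite, so $v$ extends continuously. Since $z^2$ is a rational function of $v$ with real zeros, $v$ is injective on $[0,\infty)$ and $v(0)$ is real. By continuity, $v(a)$ is real and $\Im v(x)\le0$ for $x>0$.

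Suppose that $v(x)$ is real for some $x>0$. Then $g=g(x)$ is real and $|g|<1$. By Lemma 3.3(a), $g\ne0$ and
$$x=\chi(g):=\frac cg+\frac1{2\pi}\int_0^{2\pi}\frac{\cos\theta}{1-g\cos\theta}\,d\theta .$$
The function $\chi$ is odd. On $(0,1)$ it is positive and strictly convex, and it tends to infinity at both ends. Thus $x\ge a_*:=\min_{(0,1)}\chi$.

The inverse of the decreasing branch of $\chi$ continues $g$ analytically from infinity along $(a_*,\infty)$, with real values. So $F_c$ has no mass there, and $a\le a_*\le x$. ∎

## 4 Derivation of the Central Limit Theorem

By the Cramér–Wold device, it suffices to prove that $S=\sum_l\operatorname{tr}f_l(M_N(\tau_l))$ converges to $\mathcal N(0,V)$, where
$$V=-\iint\big[\log(1-\kappa)+\log(1-\vartheta\kappa)\big]\,d\mu\,d\mu .$$
The integral converges by (3.5).

*Step 1. Entries with random signs.* Let $X=(\sigma_{it}\varepsilon_{it})$. Let $E_k$ denote conditional expectation given all the $\varepsilon_{it}$ and the signs in the first $k$ rows.

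Changing the signs of whole columns preserves the conditional law of $X$ given the $\varepsilon_{it}$, and it can turn $M_N(\tau_l)$ into $-M_N(\tau_l)$. Since $f_l$ is odd, $E_0S=0$ exactly. By (2.1),
$$S=\sum_{k=1}^N(E_k-E_{k-1})\int\log w_k\,d\mu .$$
We have $\|A_k\|\le1+\omega\|Y\|_F^2$ and $E\|Y\|_F^2=O(N)$, where $\|\cdot\|_F$ is the Frobenius norm. Hence $E|\log w_k|^4\le O_\omega(1)\log^4N$. By Lemma 3.2, inserting the indicator $I_{\Omega_k}$ in the $k$-th term changes $S$ by $o(1)$ in $L^2$.

Write $r_k^*A_kr_k=d_k+q_k$. The variable $I_{\Omega_k}\log(z-d_k)$ does not involve the signs in row $k$, so $E_k-E_{k-1}$ annihilates it. Moreover,
$$\log w_k-\log(z-d_k)=-q_k\int_0^1\frac{du}{z-d_k-uq_k}.$$
The last integral is bounded by $1/|\Im z|$ and tends to $g/c$ in probability, by Lemma 3.3(a). The variable $T|q_k|^2I_{\Omega_k}$ is uniformly integrable. So replacing the integral by $g/c$ causes, on $\Omega_k$, an error whose second moment is $o(1/T)$ for fixed $z$ and is always at most $O_\omega(1)/T$.

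By dominated convergence and the orthogonality of martingale differences,
$$S=\sum_{k=1}^NW_k+o_{L^2}(1),\qquad W_k=\sum_{s\ne t}(B_k)_{st}\bar r_{ks}r_{kt},$$
where
$$B_k=-\frac1c\int g\,E_k(I_{\Omega_k}A_k)\,d\mu .$$
The matrix $B_k$ is Hermitian, has bounded norm, and is independent of $r_k$. The $W_k$ are real martingale differences. They satisfy Lindeberg's condition, because the $TW_k^2$ are uniformly integrable.

Averaging over the signs in row $k$ and using Lemma 3.1(d), we get
$$T\,E_{k-1}W_k^2=\frac1T\Big[\operatorname{tr}B_k^2+\vartheta\operatorname{tr}B_kB_k^\top-(1+\vartheta)\sum_t(B_k)_{tt}^2\Big]+o_{L^1}(1).$$
Since $g\alpha$ is even and $\mu$ is odd, $\int g\alpha\,d\mu=0$. Lemma 3.3(b) then shows that $T^{-1}\sum_t(B_k)_{tt}^2\to0$ in $L^1$.

A product of two conditional expectations $E_k$ is the conditional expectation of the product in which the second factor has fresh signs below row $k$. So Lemma 3.3(c) applies to the other two terms. For $k/N\to\gamma$, it gives
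$$T\,E_{k-1}W_k^2\to\frac1c\iint\Big[\frac\kappa{1-\gamma\kappa}+\frac{\vartheta\kappa}{1-\gamma\vartheta\kappa}\Big]d\mu\,d\mu\quad\text{in }L^1 .$$
The left side is bounded in $L^1$. Integrating over $\gamma\in(0,1)$, we obtain $\sum_kE_{k-1}W_k^2\to V$ in probability. The martingale CLT (Corollary 3.1 in Hall and Heyde (1980)) gives $S\xrightarrow{D}\mathcal N(0,V)$.

*Step 2. General entries.* Let $u$ be real with $|u|\,\|\mu\|\le1/8$. We pass from $X$ to $\sigma\circ X$ one row at a time, in the manner of Lindeberg.

At step $k$, condition on the other rows. On $\Omega_k$, formula (2.1) and Lemma 3.4, applied to $u\mu$, show that $Ee^{iuS}$ changes by $o(1/T)$, uniformly in $k$. The complement of $\Omega_k$ contributes at most $2Ke^{-N/K}$. Summing over $k$ and using Step 1, we find that
$$Ee^{iuS}\to e^{-u^2V/2}$$
for all $u$ in a neighbourhood of 0.

This implies that $S$ is tight. Every subsequential limit has the characteristic function of $\mathcal N(0,V)$ near 0. It therefore has the same moments as $\mathcal N(0,V)$ and coincides with it. The proof of Theorem 1.2 is complete. ∎

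## 5 Derivation of the Converse

If $f-f(0)$ is odd, Theorem 1.2 gives tightness with $b_N=Nf(0)$. Conversely, let $S(X)=\operatorname{tr}f(M)$ and suppose that $S(X)-b_N$ is tight.

*Step 1. Planting one large entry.* Fix $b>0$. Since $\beta<4$, regular variation allows us to choose $\delta_T\to0$ so slowly that the set
$$I_T=\{\xi:\ bT<|\xi|^2\le(1+\delta_T)bT\}$$
satisfies $NnP(\varepsilon\in I_T)\to\infty$. Obtain $X'$ from $X$ by choosing a position $(k,t)$ uniformly and redrawing that entry from the law of $\varepsilon$ conditioned on $I_T$.

Let $H$ be the number of entries of $X$ in $I_T$. The law of $X'$ has density $H/EH$ with respect to the law of $X$. As $H$ is binomial with diverging mean, the total variation distance between the two laws tends to 0.

The new row is $r_k'=r_k+\zeta\mathbf 1_t$, where $|\zeta|^2\to b$ in probability. By Lemmas 3.1(b) and 3.3(b),
$$w_k'=w_k-|\zeta|^2(A_k)_{tt}+o_P(1)\to c/g-b\alpha .$$
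On $\Omega_k$ we have $|\log w_k'-\log w_k|\le O_\omega(1)(1+\|r_k\|^2)$. Hence (2.1) and dominated convergence give
$$S(X')-S(X)\to J(b):=\int\log(1-b\,v(z))\,\mu_f(dz)$$
in probability. Any subsequential limit law of $S(X)-b_N$ is thus invariant under translation by $J(b)$. This forces $J(b)=0$ for every $b>0$.

*Step 2. Recovering the even part of $f$.* The function $U(z)=\log(1-bv(z))$ is even and vanishes at infinity. Its imaginary part is bounded, and has compactly supported boundary values. Therefore
$$U(z)=\frac1\pi\int\frac{\Im U(x+i0)}{x-z}\,dx .$$
Put $\psi(x)=f'(x)-f'(-x)$. Then
$$0=J(b)=\frac1\pi\int_0^\infty\psi(x)\arg(1-bv(x))\,dx,\tag{5.1}$$
where the argument is taken in $[0,\pi]$. Since $v$ is bounded, we may expand for small $b$. This gives
$$\int_0^a\psi(x)\,\Im\big(v(x)^j\big)\,dx=0,\qquad j\ge1 .$$

By Lemma 3.5, the arc $v([0,a])$ and its mirror image in the real axis form a Jordan curve. By a theorem of Walsh (1929), every continuous real function on a Jordan curve is a uniform limit of real parts of polynomials. Take the parts that are odd under conjugation. It follows that the functions $\Im(v^j)$ span a dense subspace of the continuous functions on $[0,a]$ that vanish at both ends. Hence $\psi=0$ on $[0,a]$.

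For $x>a$, choose $b=1/v(x)$. Then (5.1) reduces to $\int_a^x\psi=0$. So $\psi$ vanishes identically, and $f(x)+f(-x)$ is constant. The proof of Theorem 1.3 is complete. ∎

## 6 Derivation of the Corollary

(i) Write $\kappa=\kappa_{\tau\tau}$, and first let $\vartheta=0$. In (1.2), move $z$ and $\tilde z$ a distance $\eta$ further from the real axis. Cauchy's formula in each half-plane turns the shifted integral into
$$\frac1{2\pi^2}\iint_{\mathbb R^2}f'(x)f'(y)\log\left|\frac{1-\kappa(x+i\eta,y+i\eta)}{1-\kappa(x+i\eta,y-i\eta)}\right|dx\,dy .$$
As $\eta\downarrow0$, the shifted integral tends to (1.2), by (3.5) and dominated convergence.

We may also pass to the limit in the display. The relation $z=c/g+\alpha$ shows that $1/g$ is bounded on bounded sets. By (3.4), $|x-y|/K\le|1-\kappa|\le2$ on such sets. At infinity we use
$$|\kappa(z,\tilde z)|\le\frac K{(1+|z|)(1+|\tilde z|)},\qquad|f'(x)|\le\frac K{1+|x|}.$$
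By (3.4), the ratio inside the logarithm tends almost everywhere to $|m(x)-\overline{m(y)}|/|m(x)-m(y)|$. This equals 1 unless both $x$ and $y$ lie in $[-a,a]$. The formula for $\vartheta=0$ follows.

For general $\vartheta$, expanding the logarithms gives
$$\operatorname{Var}Z_\tau(f)=\sum_{j\ge1}\frac{1+\vartheta^j}j\iint\kappa^j\,d\mu_f\,d\mu_f .$$
By the definition of $\kappa$, each double integral is an average of squares of real numbers. This proves the rest of (i).

For the example in Remark 1.1, take $\mu_f=(\delta_i-\delta_{-i})/(2i)$. When $c=1$, (1.1) gives $g(i)=-i\gamma$ with $\gamma^2=(\sqrt5-1)/2$. Then $1-\kappa(i,-i)=\gamma$ and $1-\kappa(i,i)=2\gamma-\gamma^3$. For $\vartheta=1$, the variance (1.2) is therefore $\log(2-\gamma^2)$.

(ii) Suppose that $2^e$ is the largest power of 2 dividing $\tau$, and that $2^{e+1}$ divides $\tilde\tau$. The shift $\theta\mapsto\theta+\pi/2^e$ changes the sign of $\cos\tau\theta$ and preserves $\cos\tilde\tau\theta$. So $\kappa_{\tau\tilde\tau}$ is even in $z$, and (1.2) vanishes because $\mu_f$ is odd.

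If the two powers of 2 agree, then $j=\tilde\tau/\gcd(\tau,\tilde\tau)$ and $k=\tau/\gcd(\tau,\tilde\tau)$ are both odd. The kernel in (1.2), with its minus sign, is a power series in $g(z)$ and $g(\tilde z)$ with nonnegative coefficients. The coefficient of $g(z)^jg(\tilde z)^k$ is positive, because $j\tau=k\tilde\tau$. Thus the part of the kernel that is odd in both variables does not vanish identically on the imaginary axes. So for some $y,\tilde y>0$, the functions $\arctan(x/y)$ and $\arctan(x/\tilde y)$ have nonzero covariance.

(iii) Choose a smooth, odd, nondecreasing $f$ that equals 0 on $[0,x]$ and 1 on $[y,\infty)$. By (i), $Z_\tau(f)=0$, so $\operatorname{tr}f(M)\to0$ in probability. The integer
$$\#\{\lambda_j\ge y\}-\#\{\lambda_j\le-x\}$$
is at most $\operatorname{tr}f(M)$. It is therefore nonpositive with probability tending to one. The other inequality follows in the same way from $-f$. ∎
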